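# A Short Analysis of the Density Homotopy for Testing the Boundedness of a Convex Set

Claude

*Autonomous unpublished manuscript*

This paper concerns the densities

$$f_t(x)\ \propto\ 1_K(x)\,e^{-t\|x\|},\qquad t>0,$$

on a closed convex set $K\subseteq\mathbb R^n$. Belloni's homotopy algorithm lowers $t$ until samples from $f_t$ certify that $K$ is bounded or that it is unbounded. We give a short proof of his complexity theorem for this algorithm.

Both certificates follow from one change-of-variables inequality. In particular, an explicit map of $K$ into its recession cone replaces the estimates on spherical sections in the original proof. For the sampling, we take starting points and covariance estimates from different iterations, so that no independence assumption is needed. We obtain all the bounds of the original statement, including their dependence on the failure probability and on the condition measures.

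*Key words:* convex sets; recession cone; change of variables; homotopy; hit-and-run; membership oracle

*MSC Subject Classification:* Primary: 52A20, 90C60; Secondary: 68W20

## 1. Introduction.

Random walk methods for volume computation and convex optimization usually presuppose that the convex set is bounded. Belloni [2] showed that a random walk can also test this hypothesis, given membership oracles for the set $K$ and for its recession cone $C_K$. His algorithm follows the norm-induced densities

$$f_t(x)=\frac{1_K(x)\,e^{-t\|x\|}}{Z(t)},\qquad Z(t)=\int_K e^{-t\|y\|}\,dy, \tag{1}$$

as $t$ decreases geometrically. It stops when a sample falls in $C_K\setminus\{0\}$, or when the second moments are too small for an unbounded set. The main theorem of [2], Theorem 4.1 there, bounds the number of iterations and the number of oracle calls in each. We reprove it as Theorem 3.1. The only earlier proof we know of is the original one, and we simplify it in two places.

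The first is the concentration of $f_t$ on $C_K$. In [2] it comes from comparing the volumes of a cone and its enlargement, comparing spherical shells, passing from shells to spheres, and bounding the norm of a sample from below (Lemmas 2.2, 3.2 and 3.3, Corollary 3.1 and Theorem 3.2 there). Like that argument, ours uses the center $w$ of a largest ball in the cone. We observe that a map $x\mapsto x+(a+b\|x\|)w$ sends all of $K$ into $C_K$. Its derivative is a rank-one perturbation of the identity, and the concentration can be read off from the determinant.

The second is the sampling. A walk needs a starting point and a covariance matrix, and these are dependent if they come from the same samples. Independence is assumed in [2, Remark 6.1]. Elsewhere, dependent samples are handled through near-independence [1, 11] or a spectral gap [9]. We start the walks of iteration $k$ at the points of iteration $k-2$ and take their matrix from iteration $k-1$. A short induction in total variation then suffices. This adapts a device from ensemble samplers, in which one half of a population steers the other [4, 5].

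The remaining ideas are known. Lemma 2.2 is Belloni's homothety argument. The warm-start computation in Lemma 4.1 is due to Lovász and Vempala [11] and Kalai and Vempala [6]. Lemma 4.2 is a standard estimate in the manner of Rudelson [15], and the majority rule in the algorithm goes back to Nemirovski and Yudin [13]. All of these are proved below, and no result of [2] is assumed. Our only input on mixing is the hit-and-run theorem that [2] also uses. The faster sampling bounds now available [7, 8] are not needed.

Section 2 treats the two certificates, and Section 3 states the algorithm and the theorem. Sections 4 and 5 analyze the sampling, and Section 6 completes the proof. Appendix A counts the oracle calls in a step of the walk.

### 1.1 Definitions and notation.

We assume $n\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, $B(x,r)$ is a closed ball, and $x'$ is the transpose of $x$. The recession cone of $K$ and its width are

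$$C_K=\{d:K+d\subseteq K\},\qquad \tau=\sup\{s\ge 0: B(w,s)\subseteq C_K\text{ for some unit vector }w\}.$$

The *$\epsilon$-enlargement* $C_K^\epsilon$ consists of the nonnegative multiples of the unit vectors within distance $\epsilon$ of $C_K$. As in [2], it need not be convex. Every $y\in C_K^\epsilon$ satisfies $\operatorname{dist}(y,C_K)\le\epsilon\|y\|$.

Constants in $O(\cdot)$ are absolute, and $O^*(\cdot)$ hides in addition only a fixed power of $\ln n$. Logarithms inside these symbols are taken to be at least 1. We work with real arithmetic and count oracle calls.

### 1.2 Logconcave densities: notation and standard results.

Let $\pi_t$ be the distribution with density $f_t$, let $X_t\sim\pi_t$, and let $\Omega_t=E[X_tX_t']$. For densities $f,g$ we write $\|f/g\|=\int f^2/g$. Two distributions are *within $\eta$* of each other if their total variation distance is at most $\eta$. A distribution is *isotropic* if it has mean $0$ and covariance $I$.

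**Definition 1.1** *Distributions $\pi$ and $\nu$ are $c$-comparable if every affine function $\ell:\mathbb R^n\to\mathbb R$ satisfies*

$$c^{-1}E_\nu[\ell^2]\le E_\pi[\ell^2]\le c\,E_\nu[\ell^2].$$

This relation is symmetric, and its constants multiply along chains. Taking $\ell$ linear shows that the second moment matrices agree within a factor $c$. Minimizing over the constant term of $\ell$ shows the same for the covariance matrices.

A step of *hit-and-run* for a density $f$ with matrix $V$ draws a direction from $N(0,V)$. It then samples from $f$ restricted to the line through the current point in that direction.

We use the following published results.

**(F1)** (Prékopa [14].) Marginals of logconcave functions are logconcave. A logconcave distribution satisfies $\pi((1-\theta)A+\theta B)\ge\pi(A)^{1-\theta}\pi(B)^\theta$ for convex $A,B$ and $0<\theta<1$.

**(F2)** (Borell [3]; see also [12, Lemma 5.17].) A logconcave random vector satisfies $P(\|X\|>u(E\|X\|^2)^{1/2})\le2e^{-c_0u}$ for all $u>0$, with an absolute constant $c_0>0$. In particular, $(E\|X\|^4)^{1/2}=O(E\|X\|^2)$.

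**(F3)** ([12, Lemma 5.13 and Theorem 5.14].) If $f$ is an isotropic logconcave density, then an upper level set of probability $p$ contains a ball of radius $p/e$, and $f\ge2^{-8n}$ on $B(0,1/9)$.

**(F4)** (Matrix Bernstein inequality [16, Theorem 1.4].) Let $W_1,\dots,W_N$ be i.i.d. positive semidefinite $d\times d$ matrices with $\|W_i\|\le\beta$ and $\|EW_i\|\le1$. For $0<\gamma\le1$,

$$P\Big(\Big\|\frac1N\sum_iW_i-EW_1\Big\|>\gamma\Big)\le2d\,e^{-3N\gamma^2/(8\beta)}.$$

**(F5)** (Lovász and Vempala [10, Theorem 1.1], in its $L^2$ form.) Let $X$ have a logconcave density $f$ whose level set of probability $1/8$ contains a ball of radius $s$, and let $E\|X-EX\|^2\le\Delta^2$. Start hit-and-run with matrix $I$ from a density $\sigma$ with $\|\sigma/f\|\le M$. Then the walk is within $\eta$ of its stationary density $f$ after

$$O\Big(\frac{n^2\Delta^2}{s^2}\ln^5\frac{nM\Delta}{s\eta}\Big)\quad\text{steps.}$$

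## 2. Geometry of the two certificates.

In this section $K$ is closed and convex, with the origin in its interior. Both certificates rest on the following inequality.

**Lemma 2.1** *Let $\Phi:K\to K$ be injective and Lipschitz. Suppose that $|\det D\Phi|\ge J$ almost everywhere and $\|\Phi(x)\|\le\|x\|+a$ for all $x\in K$. Then every measurable $A\subseteq K$ satisfies*

$$\pi_t(\Phi(A))\ge Je^{-ta}\,\pi_t(A).$$

*Proof.* We have $\int_{\Phi(A)}e^{-t\|y\|}dy=\int_Ae^{-t\|\Phi(x)\|}\,|\det D\Phi(x)|\,dx\ge Je^{-ta}\int_Ae^{-t\|x\|}dx$. $\square$

We first apply it to a map into the recession cone.

**Theorem 2.1** *Suppose that $K\ne\mathbb R^n$, $\tau>0$, and $K\subseteq C_K^\epsilon+B(0,R_\epsilon)$ with $\epsilon=\tau/(4n)$. Then for every $t>0$,*

$$\pi_t(C_K)\ge\tfrac12\,e^{-2tR_\epsilon/\tau}.$$

*Proof.* Since $K\neq\mathbb R^n$, we have $\tau\le1$. Choose a unit vector $w$ with $B(w,\tau)\subseteq C_K$, and put $a=2R_\epsilon/\tau$ and $b=\epsilon/\tau$. Each $x\in K$ is within distance $R_\epsilon$ of some $y\in C_K^\epsilon$, so

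$$\operatorname{dist}(x,C_K)\le\epsilon\|y\|+R_\epsilon\le\epsilon\|x\|+2R_\epsilon=\tau\,(a+b\|x\|).$$

If $\operatorname{dist}(x,C_K)\le\tau s$, then $x+sw\in C_K+B(sw,s\tau)\subseteq C_K$. Hence

$$\Phi(x)=\frac{x+(a+b\|x\|)\,w}{1+b}$$

maps $K$ into $C_K\subseteq K$, and $\|\Phi(x)\|\le\|x\|+a$. The map is injective because $x\mapsto b\|x\|w$ is a contraction. For $x\ne0$,

$$\det D\Phi(x)=\frac{1+b\langle w,x\rangle/\|x\|}{(1+b)^n}\ge(1-b)^{n+1}\ge\frac12 .$$

Now apply Lemma 2.1 with $A=K$. $\square$

The certificate of boundedness in [2] is the inequality

$$\lambda_{\max}(\Omega_t)<\frac1{n(7et)^2}. \tag{2}$$

Its validity follows from Lemma 2.1 applied to a homothety.

**Lemma 2.2** *If (2) holds, then $K\subseteq B(0,\sqrt n/t)$.*

*Proof.* Otherwise $K$ contains $v=(\sqrt n/t)u$ for some unit vector $u$. The map $\Phi(x)=(1-\frac1{2n})x+\frac1{2n}v$ satisfies the hypotheses of Lemma 2.1 with $J=1/2$ and $a=1/(2t\sqrt n)$, and $Je^{-ta}\ge1/4$.

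Let $A=\{x\in K:|\langle u,x\rangle|<a/2\}$. For $x\in A$ we have $\langle u,\Phi(x)\rangle>a/2$, so $\Phi(A)$ is disjoint from $A$. Thus $1-\pi_t(A)\ge\pi_t(A)/4$, which gives $1-\pi_t(A)\ge1/5$. Therefore $E\langle u,X_t\rangle^2\ge a^2/20=1/(80nt^2)$, contradicting (2). $\square$

**Remark 2.1** Although we do not need it, the map $\Phi$ of Theorem 2.1 also yields the general concentration result [2, Theorem 3.2]. Let $X$ have density proportional to $e^{-t\|x\|^p}$ on $K\ne\mathbb R^n$, for any norm and any $p>0$. Let $\epsilon\le\tau/2$, $0<\delta<1$ and $t^{1/p}\le\delta^2\tau/(96enR_\epsilon)$. Put $\theta=\delta/(2n)$ and $\rho=a/\theta$.

The Jacobian bound $(1-b)^{n+1}$ still holds almost everywhere, and $(1-\theta)\Phi$ does not increase norms on $\{\|x\|\ge\rho\}$. Hence $P(X\in C_K)\ge(1-\theta)^n(1-b)^{n+1}P(\|X\|\ge\rho)$. As in [2], translate $K\cap\{\|x\|<\rho\}$ by $2i\rho w$ for $0\le i<\lceil2e/\delta\rceil$. These sets are disjoint and lie in $K\cap B(0,t^{-1/p})$, where the density varies by a factor of at most $e$. So $P(\|X\|<\rho)\le\delta/2$, and $P(X\in C_K)\ge(1-\delta)(1-2\epsilon/\tau)^n$.

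## 3. Testing boundedness by the density homotopy.

### 3.1 Assumptions and certificates.

We make the same assumptions as [2].

**Assumption 3.1** *$K$ is closed and convex, and we are given $r>0$ with $B(0,r)\subseteq K$.*

**Assumption 3.2** *We have membership oracles for $K$ and for $C_K$.*

A *certificate of unboundedness* is a point of $C_K\setminus\{0\}$. A *certificate of boundedness* is a value of $t$ for which (2) holds.

### 3.2 The algorithm.

In its exact form, the homotopy draws a point from $f_t$, checks for the two certificates, multiplies $t$ by $1-\alpha$, and repeats. An implementation must replace the draws by hit-and-run and the moments by estimates. We organize this differently from [2], using the parameters

$$\alpha=\frac1{5\sqrt n},\qquad H=n^6,\qquad \eta=\frac1{100HN},\qquad t_k=(1-\alpha)^k\,\frac{2n}{\eta r},\qquad L_j=\Big\lceil4\ln\frac{4Hj^2}{\delta}\Big\rceil .$$

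Here $\delta$ is the permitted failure probability, and $N=O(n\ln^3n)$ comes from Lemma 4.2.

A *batch* $S$ is a list of $N$ points, which we identify with its empirical distribution. Its covariance and second moment matrices are $V(S)$ and $\Omega(S)$. We write *hit-and-run*$(f,S,V)$ for the batch of endpoints of $N$ independent walks started at the points of $S$. A walk with a singular matrix, or with a starting point outside $K$, returns the origin. Thus all endpoints lie in $K$.

The indices $k=0,1,2,\dots$ are divided into consecutive *rounds* of length $H$. In round $j\ge1$ we run $L_j$ copies of the sampler, each with its own randomness.

> **Density Homotopy Algorithm**
>
> **Input:** $r$ and $\delta$. Set $k\leftarrow0$.
>
> **Step 1.** (Sampling) Each copy forms a batch $S_k$. At the first two indices of a round it uses the start-up rule below. At all other indices it sets
> $$S_k=\textit{hit-and-run}\big(f_{t_k},\,S_{k-2},\,V(S_{k-1})\big), \tag{3}$$
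> with the walk length given by Lemma 4.3 for $M=2$.
>
> **Step 2.** (Unboundedness) If one of these batches has a point in $C_K\setminus\{0\}$, report that point and **stop**.
>
> **Step 3.** (Selection) Let $S_k^*$ be the first of these batches that is $1.01^2$-comparable to more than half of them, itself included. If there is none, take the first batch.
>
> **Step 4.** (Boundedness) If $\lambda_{\max}(\Omega(S_k^*))<1/(2n(7et_k)^2)$, report $t_k$ and **stop**.
>
> **Step 5.** (Update) Set $k\leftarrow k+1$ and go to **Step 1**.

*Start-up rule.* In round 1, the points of $S_k$ are drawn independently from the density proportional to $e^{-t_k\|x\|}$ on $B(0,r)$. In a later round, let $z$ and $V$ be the mean and covariance of the last selected batch of the preceding round. Then $S_k=\textit{hit-and-run}(f_{t_k},U,V)$, where $U$ is a fresh batch of independent uniform points of the ellipsoid $z+V^{1/2}B(0,1/20)$. The length of these walks is set in Lemma 5.2.

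One pass through Steps 1–5 is an *iteration*. The start-up walks of the later rounds are longer than the others, so each of those passes is spread over $H$ iterations during which $t$ stays fixed. All these iterations are counted in the theorem. Step 3 compares $(n+1)\times(n+1)$ moment matrices and makes no oracle calls.

The purpose of copies and rounds is to keep the accuracy $\eta$ a function of $n$ alone. This is what gives the first power of the logarithm in the cost of an iteration. The statement in [2] has this first power, while the computation in Section 10 there ends with a cube.

**Theorem 3.1** *Let $K$ satisfy Assumptions 3.1 and 3.2, and let $0<\delta<1$. With probability at least $1-\delta$, the algorithm behaves as follows.*

*(i) If $K$ is unbounded, no certificate of boundedness is reported. If moreover $\tau>0$ and $K\subseteq C_K^\epsilon+B(0,R_\epsilon)$ with $\epsilon=\tau/(4n)$, a valid certificate of unboundedness is reported within*

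$$O\Big(\sqrt n\,\ln\frac{nR_\epsilon}{\tau r}\Big)\ \text{ iterations, each making }\ O^*\Big(n^4\ln\Big(\frac1\delta\ln\frac{R_\epsilon}{\tau r}\Big)\Big)\ \text{ oracle calls.}$$

*(ii) If $K\subseteq B(0,R)$, a valid certificate of boundedness is reported within*

$$O\Big(\sqrt n\,\ln\frac{nR}{r}\Big)\ \text{ iterations, each making }\ O^*\Big(n^4\ln\Big(\frac1\delta\ln\frac Rr\Big)\Big)\ \text{ oracle calls.}$$

Part (ii) has the bounds of [2, Theorem 4.1]. Part (i) is slightly stronger, since the bounds there have $R_\epsilon/(\delta\tau r)$ in place of $R_\epsilon/(\tau r)$.

## 4. Warm starts, moment estimates, and sampling.

We begin by showing that nearby densities of the homotopy are close.

**Lemma 4.1** *If $|k-i|\le2$, then $\|f_{t_k}/f_{t_i}\|\le2$, and $\pi_{t_k}$ and $\pi_{t_i}$ are $O(1)$-comparable.*

*Proof.* The set $\{(y,t):t>0,\ y\in tK\}$ is convex, so $t^nZ(t)=\int_{tK}e^{-\|y\|}dy$ is logconcave in $t$ by (F1). Take $s=t_k$ and $t=t_i$. Then $|t/s-1|\le3\alpha\le1/\sqrt{2n}$. Since $s$ is the midpoint of $t$ and $2s-t>0$,

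$$\|f_s/f_t\|=\frac{Z(t)\,Z(2s-t)}{Z(s)^2}\le\Big(\frac{s^2}{t(2s-t)}\Big)^n\le\Big(1-\frac1{2n}\Big)^{-n}\le2 .$$

For affine $\ell$, the Cauchy–Schwarz inequality and (F2) applied to $\ell(X_t)$ give

$$E_{\pi_s}[\ell^2]\le\big(2E_{\pi_t}[\ell^4]\big)^{1/2}=O\big(E_{\pi_t}[\ell^2]\big).$$

Exchanging $k$ and $i$ gives the reverse bound. $\square$

The next lemma estimates the mean, the covariance and the second moment together.

**Lemma 4.2** *There is $N=O(n\ln^3n)$, depending only on $n$, such that a batch of $N$ independent points from $\pi_t$ is $1.01$-comparable to $\pi_t$ with probability at least $1-1/(100H)$.*

*Proof.* Comparability is affinely invariant, so we may take the points $X_i$ to be isotropic and logconcave. Put $Y_i=(1,X_i)\in\mathbb R^{n+1}$, so that $E[Y_iY_i']=I$. It suffices to have $\|\frac1N\sum_iY_iY_i'-I\|\le1/200$.

Let $\beta=c_1n\ln^2n$ with $c_1$ a large constant, and let $W_i=Y_iY_i'\,1_{\{\|Y_i\|^2\le\beta\}}$. By (F2),

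$$p:=P(\|Y_1\|^2>\beta)\le2n^{-c_0\sqrt{c_1/2}},\qquad \|EW_1-I\|\le\big(p\,E\|Y_1\|^4\big)^{1/2}=O(n\sqrt p).$$

By (F4), some $N=O(\beta\ln n)$ gives $\|\frac1N\sum_iW_i-EW_1\|\le1/400$, except with probability $1/(200H)$. If $c_1$ is large enough, then $\|EW_1-I\|\le1/400$. For such $c_1$, the probability that $W_i\ne Y_iY_i'$ for some $i$ is also at most $Np\le1/(200H)$. $\square$

Finally, we put the mixing theorem in the form we need.

**Lemma 4.3** *Let $V$ be the covariance matrix of a distribution that is $O(1)$-comparable to $\pi_t$, and let $\|\sigma/f_t\|\le M$. Hit-and-run with matrix $V$, started from $\sigma$, produces a point within $\eta$ of $\pi_t$ using $O(n^3\ln^6(nM/\eta))$ oracle calls.*

*Proof.* In coordinates where $V=I$, the covariance of $\pi_t$ has its eigenvalues between two positive constants. By (F3), we may apply (F5) with $\Delta^2/s^2=O(n)$. So $m=O(n^3\ln^5(nM/\eta))$ exact steps bring the walk within $\eta/2$ of $\pi_t$. Appendix A implements each step with a fixed budget of $O(\ln(nM/\eta))$ calls, at a total additional error of $\eta/2$. $\square$

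## 5. Analysis of one round.

From now on we let the sampler run forever, ignoring the instructions to stop. In this section we fix a round and a copy, and we condition on all earlier rounds. We call $\pi_{t_k}$ the *target* of $S_k$.

**Lemma 5.1** *Suppose that the $2N$ points of the first two batches of the round are independent, each within $\eta$ of its target. Then, for every index $k$ of the round, the law of $S_k$ is within $1/50$ of the product measure $\pi_{t_k}^N$.*

*Proof.* Let $d_k$ be the total variation distance between the law of $(S_{k-1},S_k)$ and $\pi_{t_{k-1}}^N\otimes\pi_{t_k}^N$. At the second index of the round, $d_k\le2N\eta=1/(50H)$. It suffices to show that $d_k\le d_{k-1}+1/(50H)$ at the later indices.

By (3), the pairs $(S_{k-1},S_k)$ form a Markov chain, and a Markov kernel does not increase total variation distance. At the cost of $d_{k-1}$, we may therefore assume that $(S_{k-2},S_{k-1})$ has exactly the product law.

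Condition on $S_{k-1}$. By Lemmas 4.2 and 4.1, it is $O(1)$-comparable to $\pi_{t_k}$, except with probability $1/(100H)$. The matrix $V(S_{k-1})$ is now fixed, while the points of $S_{k-2}$ are still independent with density $f_{t_{k-2}}$. Since $\|f_{t_{k-2}}/f_{t_k}\|\le2$, Lemma 4.3 puts the conditional law of $S_k$ within $N\eta=1/(100H)$ of $\pi_{t_k}^N$. The two errors add up to $1/(50H)$. $\square$

It remains to check that the start-up rule supplies the first two batches.

**Lemma 5.2** *The hypothesis of Lemma 5.1 holds in round 1. It holds in a later round if the last selected batch of the preceding round is $1.01^3$-comparable to its target. For this, $O^*(n^{10})$ oracle calls per start-up batch suffice.*

*Proof.* The points are independent by construction. In round 1, the error of a point is $\pi_{t_k}(\|x\|>r)$, with $k\in\{0,1\}$. This is largest for $K=\mathbb R^n$, where $E\|X_t\|=n/t$. By Markov's inequality it is at most $n/(t_kr)\le\eta$.

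In a later round, let $f$ be the target density of the selected batch, and use coordinates in which $f$ is isotropic. The second moment matrix of the vectors $(1,x)$ over that batch differs from $I$ by at most $1.01^3-1<0.031$ in norm. Hence $\|z\|\le0.031$, and comparability also gives $\|V-I\|\le0.031$.

The ellipsoid $z+V^{1/2}B(0,1/20)$ thus lies in $B(0,1/9)$ and has volume at least $n^{-O(n)}$. By (F3), its uniform density $\sigma$ satisfies $\sigma\le n^{O(n)}f$. Lemma 4.1 now shows that, at both start-up indices $k$, we have $\|\sigma/f_{t_k}\|\le n^{O(n)}$ and the selected batch is $O(1)$-comparable to $\pi_{t_k}$. So Lemma 4.3 applies with $\ln M=O(n\ln n)$, at a cost of $O^*(n^9)$ calls for each of the $N$ points. $\square$

## 6. Proof of Theorem 3.1.

We show in turn that *(a)* the reported certificate is valid, *(b)* the algorithm stops in time, and *(c)* each iteration has the stated cost.

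*(a)* Call a batch *accurate* if it is $1.01$-comparable to its target. Call a round *good* if, at each of its indices, more than half of the batches are accurate. In a good round every accurate batch qualifies in Step 3. Since two majorities intersect, $S_k^*$ is $1.01^2$-comparable to an accurate batch, and hence $1.01^3$-comparable to $\pi_{t_k}$.

Condition on any history in which the rounds before round $j$ are good. The $L_j$ copies are then independent, and Lemmas 5.2 and 5.1 apply to each of them. By Lemma 4.2, each batch is accurate with probability at least $0.97$. By Hoeffding's inequality and a union bound over the indices, round $j$ fails to be good with probability at most

$$He^{-L_j/4}\le\frac{\delta}{4j^2}.$$

Summing over $j$, all rounds are good with probability at least $1-\delta/2$.

On this event the test in Step 4 implies (2), because $1.01^3<2$. By Lemma 2.2, that test never succeeds for an unbounded $K$. A point reported in Step 2 is always a valid certificate.

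*(b)* In case (i) we may assume $K\ne\mathbb R^n$, since otherwise the first point drawn is almost surely a certificate. Put $\mu=R_\epsilon/(\tau r)$, and let $T$ be the first index with $t_T\le\tau/(4R_\epsilon)$. Theorem 2.1 gives $\pi_{t_T}(C_K\setminus\{0\})>0.3$. Let $T$ lie in round $j$, and condition on a history of good earlier rounds. By Lemma 5.1, each copy finds a certificate at index $T$ with probability at least $1/4$. All copies miss with probability at most $(3/4)^{L_j}\le\delta/4$. Together with *(a)*, the total failure probability is below $\delta$.

In case (ii), put $\mu=R/r$, and let $T$ be the first index with $t_T\le1/(30R\sqrt n)$. Since $S_T^*$ lies in $K$,

$$\lambda_{\max}(\Omega(S_T^*))\le R^2<\frac1{2n(7et_T)^2},$$

so the algorithm always stops by index $T$.

In both cases $t_0\le n^{O(1)}/r$ gives $T=O(\sqrt n\ln(n\mu))$. Each round after the first adds at most $2H$ start-up iterations and follows a full round of $H$ indices. The number of iterations is therefore at most $3(T+1)$.

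*(c)* By Lemma 4.3, an ordinary iteration costs $N\cdot O^*(n^3)=O^*(n^4)$ calls per copy, including the $N$ calls of Step 2. By Lemma 5.2, a start-up iteration costs $O^*(n^{10})/H=O^*(n^4)$ calls per copy as well. Up to index $T$ we have $j\le1+T/H=O(\ln\mu)$, so the number of copies is

$$L_j=O\Big(\ln n+\ln\Big(\frac1\delta\ln\mu\Big)\Big).$$

Each iteration thus makes $O^*\big(n^4\ln(\frac1\delta\ln\mu)\big)$ oracle calls. $\square$

## 7. Conclusions.

The geometry behind the boundedness test comes down to two injective maps of $K$ into itself that increase norms only slightly. One pushes $K$ into its recession cone, and the other pulls $K$ toward a distant point. The sampling analysis needs only warm-start mixing in total variation, because the batch that is moved is never the batch that supplies the matrix. We have not tried to lower the exponent of $n$, which comes from (F5) and from the batch size.

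## Appendix A. Oracle calls in a step of hit-and-run.

As in [2], we locate chords by bisection. Here we bound the resulting error, which completes the proof of Lemma 4.3. We keep the coordinates of that proof and write $\pi$, $f$ and $z$ for the target, its density and its mean. Let $D$ be a large parameter.

Given $x\in K$ and a unit direction $d$, find both endpoints of the interval $\{s\in[-D,D]:x+sd\in K\}$ from the inside, to accuracy $1/D$. This takes $O(\ln D)$ calls. Then sample from $f$ on the segment found. This takes no calls, because $f$ is explicit there up to a constant factor.

This step can be coupled with an exact step $x\to y$ so that the two agree whenever $y$ lies in the segment. That is the case if both $x$ and $y$ belong to

$$G=\{y:\|y-z\|\le D/2,\ B(y,1/D)\subseteq K\}.$$

By (F3), $f\ge2^{-O(n)}$ on a ball $B(z,2\rho)\subseteq K$, where $\rho>0$ is an absolute constant. Put $\theta=1/(\rho D)$ and $K_\theta=(1-\theta)K+\theta B(z,\rho)$. By convexity, $K_\theta+B(0,1/D)\subseteq K$. By (F1),

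$$\pi(K_\theta)\ge\pi(B(z,\rho))^\theta\ge n^{-O(n\theta)}\ge1-O(n^2/D).$$

Markov's inequality gives $\pi(\|y-z\|>D/2)=O(n/D^2)$. Hence $1-\pi(G)=O(n^2/D)$.

An exact walk of $m$ steps started from $\pi$ therefore visits the complement of $G$ with probability $q=O(mn^2/D)$. If it is started from $\sigma$ instead, the Cauchy–Schwarz inequality bounds this probability by $\sqrt{Mq}$. This is at most $\eta/2$ for a suitable $D=O(Mmn^2/\eta^2)$, and then $\ln D=O(\ln(nM/\eta))$, as required.
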